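\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{{\cal W}}
\newcommand{\XX}{{\cal X}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{One Prior Passes Given Model Checks at Every Scale\\
for a Compact Set of I.I.D. Information Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In modern Bayesian practice, a model and a prior are checked and revised as the sample grows. We ask how much has to be lost by a person who never revises them. The unknown source is i.i.d.\ and belongs to a set of densities that is compact in $L^1$. No condition on smoothness, dimension, or growth of entropy is imposed.

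Let a model check be given for each doubling of the sample size. Assume that each check has its nominal level under the person's own predictive distribution and is lower semicontinuous in the prior. For any $0<s<1$, we prove that there is one prior on the compact set such that, under every source and at every scale, the check at level $\delta$ rejects with probability at most $C\delta^s$. The constant $C$ depends only on $s$.

It follows that, for any learning algorithm, there is a fixed prior whose expected generalization loss, averaged over $2^k\le n+1<2^{k+1}$, exceeds that of the algorithm by at most $41/2^k$, for all $k$ and all sources in the set. This order cannot be improved. Corresponding bounds hold for cross validation and free energy as random variables. The results are existence theorems and do not provide an efficient computation of the prior.
\end{abstract}

\section{Introduction}

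There are two ways of being a Bayesian. In the older one, a person chooses a model and a prior once, and afterwards only conditions on the data. In the newer one, both are candidates, which are evaluated against an unknown data-generating process and replaced when they fail \cite{Akaike,Gelman}.

Watanabe \cite{Watanabe} gave a mathematical framework for the second position. By de Finetti's theorem, any candidate is a special case of a general pair $(q,Q)$, in which a source $q$ is drawn from $Q$ and the sample is i.i.d.\ from $q$. Candidates are evaluated by the generalization loss, cross validation, and the free energy. That paper gives two reasons for revising them. A model fixed before the observation is in general not optimal and has to be checked as the sample size increases. Moreover, the free energy and the generalization loss have different optima, since the real log canonical threshold (RLCT) $\lambda$ enters the former as $\lambda\log n$ and $n$ times the latter as $\lambda$.

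This leaves a basic question. Do these difficulties come from the particular pairs that people write down, or do they affect every fixed general pair? The answer has to be accurate to order $1/n$ in the generalization loss, because that is the order on which $\lambda$ acts.

Complete class theorems \cite{Wald} do not answer the question, because their priors depend on $n$. Ryabko \cite{Ryabko} proved that, for any set of stochastic processes on a finite alphabet and any predictor, some fixed prior matches the expected \emph{cumulative} log loss up to $8\log n+O(\log\log n)$. This concerns the free energy, and it does not compare the losses at late sample sizes. The switch distribution \cite{Erven} repairs the slow change of model in Bayesian model averaging, but it gives up exchangeability. For two nested exponential families, selection by switching has worst-case risk $O(\log\log n/n)$ \cite{Pas}, and in regression no consistent selection attains $O(1/n)$ \cite{Yang}.

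In this paper, we answer the question for i.i.d.\ sources in an $L^1$-compact set $\WW$, with priors on $\WW$. We call the sample sizes with $2^k\le n+1<2^{k+1}$ the $k$th octave. There are three groups of results.

First, let a check be given for every octave. It must be valid under the person's own predictive distribution and lower semicontinuous in the prior, and is otherwise arbitrary. For $0<s<1$, we show that some fixed prior is rejected at level $\delta$ with probability $O(\delta^s)$, uniformly in the source, the octave, the checks, and $\WW$ (Theorem \ref{thm:main}).

Second, we apply this to comparisons with arbitrary learning algorithms, including those which choose a model and a hyperparameter anew at each $n$. Averaged over an octave, the generalization loss of a fixed prior can be made at most that of the algorithm plus a universal constant divided by $n$. Cross validation obeys the same bound with high probability. Simultaneously the excess free energy can be held to $O(\eps\log n)$, if the constant is allowed to be $O(\log(1/\eps))$ (Theorem \ref{thm:loss}). For normal observations, we also obtain a dimension-dependent bound at individual sample sizes (Theorem \ref{thm:normal}).

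Third, we show that the orders $1/n$ and $\log(1/\eps)$ are necessary already for coin tossing (Theorem \ref{thm:lower}). Examples show that neither the averaging over sample sizes nor the i.i.d.\ assumption can be dropped in general.

The idea that a forecaster can pass one given test by a fixed point or minimax argument is classical \cite{Levin,Sandroni,Vovk}. Merging the checks of all octaves into one test costs a factor larger than $k$ in infinitely many octaves, which is $\log\log n$ in log loss. The new step is Lemma \ref{lem:glue}, which glues priors designed for different sample sizes into one prior at a cost independent of the number of scales.

In section \ref{sec:frame}, checks are defined. In section \ref{sec:main}, the main theorem is stated and proved. In section \ref{sec:loss}, it is applied to the generalization loss, cross validation, and the free energy. Lower bounds are given in section \ref{sec:lower}, and sections \ref{sec:discuss} and \ref{sec:conclusion} contain the discussion and the conclusion.

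\section{Mathematical Framework of Model Checking}\label{sec:frame}

Let $\XX$ be a standard Borel space with a $\sigma$-finite measure $dx$. Let $\WW$ be a nonempty set of probability densities that is compact in $L^1(dx)$. Examples are the set of all distributions on a finite set, an $L^1$-continuous parametric family with a compact parameter set, however singular, and the densities in a closed H\"older ball on a cube. We fix versions for which $q(x)$ is jointly measurable in $(q,x)$.

Write $q(x^n)=\prod_{i=1}^nq(x_i)$, and let $\PP_q$ and $\EE_q$ refer to an i.i.d.\ sample from $q$. A \emph{prior} is a Borel probability measure $\pi$ on $\WW$. Its marginal likelihood and predictive distribution are
\[
p_\pi(x^n)=\int q(x^n)\,d\pi(q),\qquad
p_\pi(x|x^n)=\frac{p_\pi(x^n,x)}{p_\pi(x^n)},
\]
and $\PP_\pi=\int\PP_q\,d\pi(q)$. We call $\pi$ \emph{dominating} if $\PP_q(p_\pi(X^n)=0)=0$ for all $q\in\WW$ and all $n$. It suffices to verify this for a dense set of $q$. Since $q\mapsto q(x^n)$ is continuous from the compact set $\WW$ into $L^1(dx^n)$,
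\begin{equation}\label{eq:L1}
\pi_l\to\pi\ \mbox{weakly}\quad\Longrightarrow\quad
p_{\pi_l}(x^n)\to p_\pi(x^n)\ \mbox{in }L^1(dx^n)\mbox{ for every }n.
\end{equation}

A \emph{learning algorithm} $A$ is a sequence of conditional densities $A(x|x^n)$, $n\ge0$. They need not lie in $\WW$. The average generalization error and the free energy of $A$ are
\[
g_n(q,A)=\EE_q\bigl[\KL(q\,\|\,A(\cdot|X^n))\bigr],\qquad
F_n(A)=-\sum_{m=0}^{n-1}\log A(X_{m+1}|X^m).
\]
For $A=p_\pi$ we write $g_n(q,\pi)$ and $F_n(\pi)=-\log p_\pi(X^n)$. In the notation of \cite{Watanabe}, $g_n=\EE[G_n|q]-S(q)$. Finally, put
\[
n_k=2^k-1,\qquad I_k=\{n\;;\;n_k\le n<n_{k+1}\}\qquad(k=0,1,2,\dots).
\]
The octave $I_k$ has $2^k$ elements, and $n_{k+1}\ge2n_k$.

\vskip3mm\noindent
{\bf Definition of a check.} Let $0\le j\le k$. A \emph{$(j,k)$-check} assigns to each dominating prior $\pi$ a measurable function $T(\pi)$ of $X^{n_{k+1}}$, with values in $[0,\infty]$, that satisfies two conditions.
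\begin{itemize}
\item[(C1)] For every $t>0$, $\PP_\pi(T(\pi)\ge t\mid X^{n_j})\le1/t$ almost surely.
\item[(C2)] If dominating priors $\pi_l$ converge weakly to a dominating prior $\pi$, and $q\in\WW$, then along some subsequence $\liminf_lT(\pi_l)\ge T(\pi)$ holds $\PP_q$-almost surely.
\end{itemize}
The check \emph{rejects at level $\delta$} if $T(\pi)\ge1/\delta$.
\vskip3mm

By (C1), a person who has seen $n_j$ observations regards rejection as an event of probability at most $\delta$. The condition says nothing about the probability under any particular source. If $T_1,T_2,\dots$ are $(j,k)$-checks and $v_i>0$ satisfy $\sum_iv_i\le1$, then $\sup_iv_iT_i$ is a $(j,k)$-check, by the union bound and a diagonal argument. The constant $0$ is also a check.

\vskip3mm\noindent
{\bf Example.1.} (Hold-out predictive check \cite{Moran}.) Take any real statistic of $X^{n_{k+1}}$. Keep $X^{n_j}$ and replicate the remaining observations from $\PP_\pi(\cdot|X^{n_j})$. Let $1/T(\pi)$ be the probability that the replicated statistic is at least the observed one. Then (C1) is the usual property of a $p$-value. By eq.(\ref{eq:L1}), along a subsequence the replicating distributions converge in total variation almost surely, which gives (C2).

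\vskip3mm\noindent
{\bf Example.2.} (Comparison with an algorithm.) For $n_j\le a<n_{k+1}$, let
\begin{equation}\label{eq:comp}
T(\pi)=\max_{a\le n\le n_{k+1}}\ \prod_{m=a}^{n-1}
\frac{A(X_{m+1}|X^m)}{p_\pi(X_{m+1}|X^m)}.
\end{equation}
Under $\PP_\pi$ the products form a nonnegative supermartingale that starts from $1$ at $n=a$. Hence (C1) is Ville's maximal inequality. By eq.(\ref{eq:L1}), the products converge almost surely along a subsequence, which gives (C2).

\vskip3mm\noindent
{\bf Example.3.} (Squared error.) Let $X=(Z,Y)$ with $Y\in[0,1]$, and let $dx$ be a product measure. Let $\bar y_n$ be the $\PP_\pi$-conditional mean of $Y_{n+1}$ given $(X^n,Z_{n+1})$. Let $\hat y_n\in[0,1]$ be a given prediction based on the same variables, and put
\[
T(\pi)=\exp\Bigl(2\sum_{n\in I_k}
\{(Y_{n+1}-\bar y_n)^2-(Y_{n+1}-\hat y_n)^2\}\Bigr).
\]
With $d=\hat y_n-\bar y_n$, the $n$th factor is $\exp(4d(Y_{n+1}-\bar y_n)-2d^2)$. Its conditional mean is at most $1$ by Hoeffding's lemma. Markov's inequality and eq.(\ref{eq:L1}) show that $T$ is a $(k,k)$-check.

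\section{One Prior for All Scales}\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
For every $0<s<1$ there are constants $\eps_s>0$ and $C_s<\infty$, depending only on $s$, with the following property. Let $\WW$ be compact in $L^1$, let $0<\eps\le\eps_s$, and let a $(j,k)$-check $T_{jk}$ be given for each $0\le j\le k$. Then there is a dominating prior $\pi$ on $\WW$ such that
\begin{equation}\label{eq:main}
\EE_q\bigl[T_{jk}(\pi)^s\bigr]\le\frac{C_s}{\eps^2}\,e^{(1+2s)\eps(k-j)}
\end{equation}
for all $q\in\WW$ and all $0\le j\le k$. For $s=1/4$, one may take $\eps_s=1/40$ and $C_s=16$.
\end{theorem}

Take $\eps=\eps_s$. By Markov's inequality, the check $T_{kk}$ of any octave rejects at level $\delta$ with probability at most $C_s\eps_s^{-2}\delta^s$, under every $q\in\WW$. By integration, the same holds under every general pair $(q,Q)$ with $Q$ concentrated on $\WW$.

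The proof occupies the rest of this section. Fix $\beta\ge2$ such that
\[
\alpha=\frac{\beta-1}{\beta+1}>s,
\]
and put $\eps_s=\min\{1/40,\,1/(5\beta)\}$ and $\gamma=e^{-\eps}$. Then
\begin{equation}\label{eq:gamma}
\gamma^{-4}\le10/9,\qquad\gamma^{-2\beta}\le3/2.
\end{equation}
For $s=1/4$ we use $\beta=2$ and $\alpha=1/3$.

\subsection{Products of Symmetric Functions}

For $l=1,\dots,K$, let $r_l$ be a symmetric function of $X^{n_l}$ with values in $[\gamma,1/\gamma]$. For $0\le j,k\le K$, define
\begin{align*}
\Phi_j&=\mbox{average of }r_1r_2\cdots r_j\mbox{ over all permutations of }X^{n_j},\\
\Psi_k&=\EE_q[\,r_{k+1}r_{k+2}\cdots r_K\mid X^{n_{k+1}}\,],
\end{align*}
with $\Phi_0=\Psi_K=1$. Both are symmetric functions, and $\Phi_j$ does not depend on $q$. They may be exponentially large or small in the number of factors. The next lemma shows that their relative fluctuations stay bounded.

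\begin{lemma}\label{lem:moment}
Let $\phi=\Phi_j/\EE_q[\Phi_j]$ and $\psi=\Psi_k/\EE_q[\Psi_k]$. Then
\[
\EE_q[\phi^2],\ \EE_q[\psi^2]\le\frac54,\qquad
\EE_q[\phi^{-1}]\le5,\qquad
\EE_q[\phi^\beta],\ \EE_q[\psi^\beta]\le\kappa,
\]
where $\kappa$ depends only on $\beta$. For $\beta=2$, one may take $\kappa=5/4$.
\end{lemma}

\begin{proof}
For a positive random variable $Y$, write
\[
M_u(Y)=\EE_q[Y^u]/\EE_q[Y]^u\qquad(u=2,\ \beta,\ -1).
\]
Multiplication of $Y$ by some $r_l$ increases $M_2$, $M_\beta$, and $M_{-1}$ at most by the factors $\gamma^{-4}$, $\gamma^{-2\beta}$, and $\gamma^{-2}$, respectively. Let ${\rm Sym}$ denote the average over all permutations of $X^{n_{l+1}}$. Then
\[
\Phi_{l+1}=r_{l+1}\,{\rm Sym}\,\Phi_l,\qquad
\Psi_{l-1}=r_l\,\EE_q[\Psi_l|X^{n_l}].
\]
We show that the two linear operations in these recursions compensate for the multiplication. The variance estimates are those of Hoeffding \cite{Hoeffding}.

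\emph{Symmetrization.} Let $Y=\Phi_l/\EE_q[\Phi_l]$. Let $Y'$ be the same function of $X_{n_l+1},\dots,X_{2n_l}$, and put $\bar Y=(Y+Y')/2$. Since ${\rm Sym}\,Y={\rm Sym}\,\bar Y$, Jensen's inequality gives $M_u({\rm Sym}\,Y)\le\EE_q[\bar Y^u]$. By independence,
\begin{equation}\label{eq:sym}
\EE_q[\bar Y^2]=\frac{1+M_2(Y)}2,\qquad
\EE_q[\bar Y^\beta]\le\frac{M_\beta(Y)+M_\beta(Y)^{1-1/\beta}}2,
\end{equation}
where we used $\bar Y^{\beta}\le\bar Y\,(Y^{\beta-1}+Y'^{\,\beta-1})/2$. Next, $\bar Y\ge\sqrt{YY'}$ and $Y^{-1/2}\le1+|1-Y|\,Y^{-1/2}$. Hence the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:neg}
\EE_q[\bar Y^{-1}]\le\EE_q[Y^{-1/2}]^2
\le\Bigl(1+\sqrt{(M_2(Y)-1)\,M_{-1}(Y)}\Bigr)^2.
\end{equation}

\emph{Conditioning.} Let $Y=\Psi_l/\EE_q[\Psi_l]$. Let $Y_1$ and $Y_2$ be its conditional expectations given the first $n_l$ and the next $n_l$ observations, respectively. They are independent, and they are identically distributed because $Y$ is symmetric. From $\VV[Y-Y_1-Y_2]\ge0$ we obtain $2\VV[Y_1]\le\VV[Y]$, that is,
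\begin{equation}\label{eq:cond2}
M_2(Y_1)\le\frac{1+M_2(Y)}2.
\end{equation}
Put $M=\EE_q[Y_1^\beta]$. Then $\EE_q[\max(Y_1,Y_2)^\beta]\le2M$ and
\[
\EE_q[\min(Y_1,Y_2)^\beta]\le\EE_q[Y_1^{\beta-1}Y_2]\le M^{1-1/\beta}.
\]
H\"older's inequality, applied separately to the maximum and the minimum, gives
\begin{equation}\label{eq:condb}
2M=\EE_q[Y(Y_1^{\beta-1}+Y_2^{\beta-1})]
\le M_\beta(Y)^{1/\beta}\bigl\{(2M)^{1-1/\beta}+M^{(1-1/\beta)^2}\bigr\}.
\end{equation}
Thus $M_\beta(Y)\ge(2-o(1))M$ as $M\to\infty$.

\emph{Induction.} Both recursions start from the constant $1$. Suppose $M_2\le5/4$. By eqs.(\ref{eq:sym}) and (\ref{eq:cond2}), the linear operation gives $M_2\le9/8$, and the multiplication gives $M_2\le(10/9)(9/8)=5/4$. If in addition $M_{-1}(\Phi_l)\le5$, then eq.(\ref{eq:neg}) gives
\[
M_{-1}(\Phi_{l+1})\le\sqrt{10/9}\,(1+\sqrt5/2)^2<5.
\]
Finally, by eqs.(\ref{eq:sym}) and (\ref{eq:condb}), there is $c\ge1$, depending only on $\beta$, such that each linear operation takes $M_\beta$ to at most $\max\{c,\,2M_\beta/3\}$. By eq.(\ref{eq:gamma}), the bound $M_\beta\le3c/2$ is preserved.
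\end{proof}

\subsection{Gluing of Priors}

Let $\WW_0=\{q_1,q_2,\dots\}$ be a countable dense subset of $\WW$. Let $\sigma_0,\dots,\sigma_K$ be finite measures on $\WW_0$ that are positive at every point and satisfy
\begin{equation}\label{eq:slow}
\gamma\sigma_l\le\sigma_{l-1}\le\gamma^{-1}\sigma_l\qquad(l=1,\dots,K).
\end{equation}
We write $|\sigma_l|$ for the total mass, and put
\[
m_l(x^n)=\sum_{q\in\WW_0}\sigma_l(q)q(x^n),\qquad
r_l=\frac{m_{l-1}(X^{n_l})}{m_l(X^{n_l})},
\]
with $r_l=1$ where the ratio is undefined. Each $r_l$ is symmetric and takes values in $[\gamma,1/\gamma]$. Define
\begin{equation}\label{eq:glue}
\tilde\pi(q)=\sigma_K(q)\,\EE_q[r_1r_2\cdots r_K]\qquad(q\in\WW_0).
\end{equation}
The \emph{glued prior} $\pi$ is the normalization of $\tilde\pi$. It is positive on $\WW_0$, and hence dominating.

\vskip3mm\noindent
{\bf Note.} Imagine a person who predicts with the prior $\sigma_l$ during the $l$th octave. Simulate $n_K$ observations from these predictions, and then draw $q$ from the posterior of $\sigma_K$. The distribution of this $q$ is $\pi$. Defining a random distribution by forward simulation from a predictor is the idea of martingale posteriors \cite{FHW}. What we need is a comparison of $\pi$ with each of the $\sigma_k$.

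\begin{lemma}\label{lem:glue}
Let $0\le j\le k\le K$. Let $E$ be an event determined by $X^{n_{k+1}}$ such that $\PP_\pi(E|X^{n_j})\le\delta$ almost surely. Then
\[
\sum_q\sigma_k(q)\,\PP_q(E)\le|\sigma_k|\,
\bigl(D\,\gamma^{-2(k-j)}\,\delta\bigr)^\alpha,
\qquad D=\frac{25}3\,\kappa^{2/(\beta-1)}.
\]
\end{lemma}

\begin{proof}
Write $x=x^{n_{k+1}}$. We first show that, for almost every $x$,
\begin{equation}\label{eq:tele}
\sum_q\sigma_K(q)\,q(x)\,\Psi_k(q,x)=m_k(x).
\end{equation}
This is clear for $k=K$. Otherwise, the left side is the integral of $m_K(x^{n_K})\,r_K\cdots r_{k+1}$ over the coordinates after the $n_{k+1}$th. We have $m_K(x^{n_K})r_K=m_{K-1}(x^{n_K})$. If $K>k+1$, the remaining factors depend only on $x^{n_{K-1}}$, so the later coordinates can be integrated out. Repeating these two steps gives eq.(\ref{eq:tele}).

For each $q$, let $\phi$ and $\psi$ be as in Lemma \ref{lem:moment}, and put
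\[
\rho(q)=\sigma_K(q)\,\EE_q[\Psi_k],\qquad
z(q)=\EE_q[\phi\,r_{j+1}\cdots r_k\,\psi].
\]
By eq.(\ref{eq:tele}),
\begin{equation}\label{eq:rho}
\sum_q\rho(q)=|\sigma_k|,\qquad
\sum_q\sigma_k(q)\,\PP_q(E)=\sum_q\rho(q)\,\EE_q[1_E\,\psi].
\end{equation}
Both $\phi$ and $\psi$ have mean $1$ and variance at most $1/4$. Hence $3/4\le\EE_q[\phi\psi]\le5/4$, and
\begin{equation}\label{eq:z}
\tfrac34\gamma^{k-j}\le z(q)\le\tfrac54\gamma^{-(k-j)}.
\end{equation}

The product $r_{j+1}\cdots r_K$ is invariant under permutations of the first $n_j$ observations. Therefore $r_1\cdots r_j$ may be replaced by $\Phi_j$ in eq.(\ref{eq:glue}), which gives $\tilde\pi(q)=\rho(q)z(q)\EE_q[\Phi_j]$. Now $\Phi_j$ is a function of $X^{n_j}$ that does not depend on $q$, so the hypothesis on $E$ yields
\begin{align}
\sum_q\rho(q)z(q)\,\EE_q[1_E/\phi]
&=\sum_q\tilde\pi(q)\,\EE_q[1_E/\Phi_j]
\le\delta\sum_q\tilde\pi(q)\,\EE_q[1/\Phi_j]\nonumber\\
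&=\delta\sum_q\rho(q)z(q)\,\EE_q[1/\phi]
\le\tfrac{25}4\gamma^{-(k-j)}\,\delta\,|\sigma_k|.\label{eq:V}
\end{align}

Write $1_E\psi=(1_Ez/\phi)^\alpha\cdot\psi(\phi/z)^\alpha$, and apply H\"older's inequality for the measure $\rho(q)q(x)dx$. Since $1/(1-\alpha)=(\beta+1)/2$ and $\alpha/(1-\alpha)=(\beta-1)/2$, eqs.(\ref{eq:rho})--(\ref{eq:V}) give
\[
\sum_q\sigma_k(q)\PP_q(E)\le
\Bigl(\tfrac{25}3\gamma^{-2(k-j)}\delta|\sigma_k|\Bigr)^\alpha
\Bigl(\sum_q\rho(q)\,\EE_q[\psi^{(\beta+1)/2}\phi^{(\beta-1)/2}]\Bigr)^{1-\alpha}.
\]
By H\"older's inequality and Lemma \ref{lem:moment}, the last sum is at most $\kappa|\sigma_k|$. This completes the proof.
\end{proof}

\subsection{Proof of the Main Theorem}

We use the following theorem of Knaster, Kuratowski, and Mazurkiewicz \cite{KKM}. Let a closed subset $S_v$ of a finite-dimensional simplex be given for each vertex $v$. If every point $\nu$ of the simplex lies in some $S_v$ with $\nu(v)>0$, then all the sets $S_v$ have a common point.

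\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: A bound on average.} Let $\pi$ be a glued prior and $j\le k\le K$. By (C1), Lemma \ref{lem:glue} applies to $E=\{T_{jk}(\pi)^s\ge u\}$ with $\delta=u^{-1/s}$. Integration over $u$ gives
\begin{align}
\sum_q\sigma_k(q)\,\EE_q[T_{jk}(\pi)^s]
&\le|\sigma_k|\int_0^\infty\min\bigl\{1,(D\gamma^{-2(k-j)}u^{-1/s})^\alpha\bigr\}\,du\nonumber\\
&=b\,\gamma^{-2s(k-j)}\,|\sigma_k|,\label{eq:average}
\end{align}
where $b=\alpha D^s/(\alpha-s)$. Put $B=2b/(1-\gamma)^2$.

\emph{Step 2: Finitely many sources and scales.} Fix $K\ge1$. Consider the simplex of probability vectors $\nu$ on the triples $(j,k,i)$ with $0\le j\le k\le K$ and $1\le i\le K$. Let $\pi_*=\sum_{i\ge1}2^{-i}\delta_{q_i}$, and for $0\le k\le K$ define
\[
\mu_k=\sum_{j,i}\nu(j,k,i)\,\delta_{q_i},\qquad
\sigma_k=(1-\gamma)\gamma^k\pi_*+\sum_{l=0}^K\gamma^{|k-l|}\mu_l.
\]
These measures satisfy eq.(\ref{eq:slow}), and
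\[
\mu_k\le\sigma_k,\qquad|\sigma_k|\le2,\qquad
\sum_k|\sigma_k|\le1+\frac{1+\gamma}{1-\gamma}=\frac2{1-\gamma}.
\]
Let $\pi_\nu$ be their glued prior. As $\nu'\to\nu$, the ratio of the corresponding measures $\sigma_k$ tends to $1$ uniformly on $\WW_0$. The ratios of the corresponding $m_k$, $r_k$, and $\tilde\pi$ then also tend to $1$ uniformly. Hence $\nu\mapsto\pi_\nu$ is continuous in total variation. Define
\[
h_{jki}(\nu)=\gamma^{(1+2s)(k-j)}\,\EE_{q_i}[T_{jk}(\pi_\nu)^s].
\]
By (C2) and Fatou's lemma, the sets $S_{jki}=\{\nu\,;\,h_{jki}(\nu)\le B\}$ are closed. For each $j$ we have $\sum_i\nu(j,k,i)\delta_{q_i}\le\sigma_k$, so eq.(\ref{eq:average}) gives
\[
\sum_{j,k,i}\nu(j,k,i)\,h_{jki}(\nu)
\le b\sum_k|\sigma_k|\sum_{j\le k}\gamma^{k-j}\le B.
\]
Thus $\nu$ lies in some $S_{jki}$ with $\nu(j,k,i)>0$, and the sets have a common point. Its glued prior, denoted by $\pi^K$, satisfies
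\begin{equation}\label{eq:finite}
\EE_{q_i}[T_{jk}(\pi^K)^s]\le B\gamma^{-(1+2s)(k-j)}
\qquad(j\le k\le K,\ i\le K).
\end{equation}

\emph{Step 3: The limit.} Since $\WW$ is compact, a subsequence of $\pi^K$ converges weakly to a prior $\pi$. By eq.(\ref{eq:L1}), we may assume that $p_{\pi^K}(x^n)\to p_\pi(x^n)$ almost everywhere for each $n$.

We show that $\pi$ is dominating. Fix $i$, $k$, and $\delta>0$, and let $n=n_{k+1}$. The event $E_K=\{p_{\pi^K}(X^n)\le\delta\,q_i(X^n)\}$ has probability at most $\delta$ under $\PP_{\pi^K}$. For $K\ge k$, Lemma \ref{lem:glue} with $j=0$ gives
\[
(1-\gamma)\gamma^k2^{-i}\,\PP_{q_i}(E_K)\le2(D\gamma^{-2k}\delta)^\alpha.
\]
By Fatou's lemma, $\PP_{q_i}(p_\pi(X^n)=0)\le\liminf_K\PP_{q_i}(E_K)$. Letting $\delta\to0$ shows that this probability is zero. The same follows for smaller $n$, because a zero marginal density remains zero for almost every continuation. Since $\WW_0$ is dense, $\pi$ is dominating.

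By (C2) and Fatou's lemma, eq.(\ref{eq:finite}) now holds for $\pi$ and all $i$, $j$, $k$. Every $q\in\WW$ is an almost everywhere limit of elements of $\WW_0$, so Fatou's lemma extends the bound to $q$.

Finally, $1-\gamma\ge\eps(1-\eps/2)$ and $\eps\le1/40$ give $B\le2.06\,b/\eps^2$. For $s=1/4$ we have $D=625/48<1.9^4$, so that $b<7.6$ and $B\le16/\eps^2$.
\end{proof}

\section{Generalization Loss, Cross Validation, and Free Energy}\label{sec:loss}

\subsection{Comparison with Arbitrary Algorithms}

For a sample of size $N$ and a training size $n<N$, define the cross validation loss
\[
H_{n,N}(A)=-\frac1{N!}\sum_\tau\log A(X_{\tau(n+1)}|X_{\tau(1)},\dots,X_{\tau(n)}),
\]
where $\tau$ runs over the permutations of $\{1,\dots,N\}$. This is the hold-out loss averaged over all splits. For a prior, $H_{N-1,N}(\pi)$ is the leave-one-out loss, and $\sum_{n<N}H_{n,N}(\pi)=F_N(\pi)$ \cite{FH}.

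\begin{theorem}\label{thm:loss}
Let $\WW$ be compact in $L^1$. Let $A_1,A_2,\dots$ be learning algorithms with weights $v_i>0$, $\sum_iv_i\le1$. Let $0<\eps\le1/40$ and
\[
c_i=8\log(4/\eps)+\log(1/v_i).
\]
There is one dominating prior $\pi$ on $\WW$ such that the following hold for every $q\in\WW$ and $0<\delta<1$.
\begin{itemize}
\item[(1)] For every $k$ and $i$,
\[
\frac1{2^k}\sum_{n\in I_k}g_n(q,\pi)\le
\frac1{2^k}\sum_{n\in I_k}g_n(q,A_i)+\frac{c_i}{2^k}.
\]
\item[(2)] For every $k$ and $N\ge n_{k+1}$, with $\PP_q$-probability at least $1-\delta$, for all $i$,
\[
\frac1{2^k}\sum_{n\in I_k}H_{n,N}(\pi)\le
\frac1{2^k}\sum_{n\in I_k}H_{n,N}(A_i)+\frac{c_i+4\log(1/\delta)}{2^k}.
\]
\item[(3)] For every $n\ge1$, with $\PP_q$-probability at least $1-\delta$, for all $i$,
\[
F_n(\pi)\le F_n(A_i)+9\eps\log n+c_i+4\log(1/\delta).
\]
\end{itemize}
For a single algorithm, $v_1=1$ and $\eps=1/40$ give $c_1<41$.
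\end{theorem}

\begin{proof}
Let $T^i_{jk}$ be the check (\ref{eq:comp}) with $A=A_i$ and $a=n_j$. Apply Theorem \ref{thm:main} with $s=1/4$ to $T_{jk}=\sup_iv_iT^i_{jk}$. We obtain
\begin{equation}\label{eq:quarter}
4\log\EE_q[T_{jk}(\pi)^{1/4}]\le8\log(4/\eps)+6\eps(k-j).
\end{equation}
By definition,
\begin{equation}\label{eq:path}
\sum_{n\in I_k}\log\frac{A_i(X_{n+1}|X^n)}{p_\pi(X_{n+1}|X^n)}
\le\log T_{kk}(\pi)+\log(1/v_i).
\end{equation}

For (1), we may assume that its right side is finite. The left side of eq.(\ref{eq:path}) then has expectation $\sum_{n\in I_k}\{g_n(q,\pi)-g_n(q,A_i)\}$. By Jensen's inequality, $\EE_q[\log T_{kk}(\pi)]$ is at most the left side of eq.(\ref{eq:quarter}) with $j=k$.

For (2), average eq.(\ref{eq:path}) over the permutations of $X^N$. Let $R$ be the resulting average of $\log T_{kk}(\pi)$. By convexity, $\EE_q[e^{R/4}]\le\EE_q[T_{kk}(\pi)^{1/4}]$, and Markov's inequality gives the claim.

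For (3), take $k=\lfloor\log_2n\rfloor$, so that $n\le n_{k+1}$ and $6k\le9\log n$. Then $F_n(\pi)-F_n(A_i)\le\log T_{0k}(\pi)+\log(1/v_i)$. Apply Markov's inequality and eq.(\ref{eq:quarter}) with $j=0$.
\end{proof}

\noindent
{\bf Remark.} The list of algorithms may contain candidate pairs of a model and a prior, for which $q$ may be unrealizable or singular. It may also contain a procedure that selects among them at each $n$ by leave-one-out cross validation, WAIC, or the adjusted cross validation of \cite{Watanabe}. By (1) and (2), one fixed prior keeps up with this procedure in every octave. If a candidate has free energy $nL_{0,n}+\lambda\log n+o_p(\log n)$ under $q\in\WW$, where $L_{0,n}$ is the empirical log loss of its optimal parameter, then by (3) the same prior has free energy at most $nL_{0,n}+(\lambda+9\eps)\log n+o_p(\log n)$.

Other losses can be treated in the same way. For example, Example.3 and Jensen's inequality give a prior whose posterior mean regression has expected squared error, averaged over $I_k$, at most $21/2^k$ above that of the given predictions $\hat y_n$.

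\subsection{Removing the Choice of the Compact Set}

The sources that an algorithm learns at a given rate always form a relatively compact set. Hence there is a version of the result with no topological assumption.

\begin{corollary}
Let $A$ be a learning algorithm, and let $b_0,b_1,\dots$ be finite nonnegative numbers with $b_n\to0$. There is a prior $\pi$ such that
\[
\sum_{n\in I_k}g_n(q,\pi)\le\sum_{n\in I_k}g_n(q,A)+41
\]
for every $k$ and every density $q$ that satisfies $g_n(q,A)\le b_n$ for all $n\ge0$.
\end{corollary}

\begin{proof}
It suffices to show that the set of these $q$ is totally bounded in $L^1$, since Theorem \ref{thm:loss} then applies to its closure. We use an information inequality of Haussler and Opper \cite{HO}. Let $q_1,\dots,q_M$ be such densities with $\int\sqrt{q_iq_l}\,dx\le a<1$ for $i\ne l$. Put $\bar q(x^n)=M^{-1}\sum_iq_i(x^n)$. The mixture minimizes the average divergence, so
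\[
J:=\frac1M\sum_i\KL(q_i(x^n)\,\|\,\bar q(x^n))\le\sum_{m<n}b_m.
\]
By the Jensen and Cauchy--Schwarz inequalities,
\[
e^{-J}\le\Bigl(\frac1M\sum_i\int\sqrt{q_i(x^n)\bar q(x^n)}\,dx^n\Bigr)^2
\le\frac1{M^2}\sum_{i,l}\Bigl(\int\sqrt{q_iq_l}\,dx\Bigr)^n\le\frac1M+a^n.
\]
Since $\sum_{m<n}b_m=o(n)$, we can fix $n$ with $2a^n\le\exp(-\sum_{m<n}b_m)$. Then $M\le2\exp(\sum_{m<n}b_m)$. This proves total boundedness in the Hellinger distance, and hence in $L^1$.
\end{proof}

In particular, suppose that $A$ is asymptotically minimax on several subclasses of this set, with risks $\varrho_n$ satisfying $n\varrho_n\to\infty$. Then the octave averages of these risks are attained by one fixed prior, with the same leading constants.

\subsection{Individual Sample Sizes in Normal Models}

For normal observations, the Bayes learning curve cannot rise quickly. This allows us to remove the averaging.

\begin{theorem}\label{thm:normal}
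Let $\WW$ consist of the normal distributions on $\RR^d$ with identity covariance and mean in a compact set. Let $A$ be a learning algorithm, and let $L\ge4$ be a power of two. There is a prior $\pi$ on $\WW$ such that, for all $q\in\WW$ and all $n\ge2L$,
\[
\sqrt{(n+1)\,g_n(q,\pi)}\le\sqrt{\Lambda_n+4L(41+\log L)}+\frac{\sqrt{d/2}}L,
\]
where $\Lambda_n=(n+1)\max\{g_m(q,A)\,;\,(1-2/L)(n+1)\le m<n\}$.
\end{theorem}

\begin{proof}
Divide each $I_k$ with $2^k\ge L$ into $L$ intervals of equal length. Combine, with weights $1/L$, the $(k,k)$-checks (\ref{eq:comp}) that start at the left ends of these intervals. The proof of Theorem \ref{thm:loss} (1) gives a prior such that, for every such interval $J$,
\begin{equation}\label{eq:short}
\sum_{m\in J}g_m(q,\pi)\le\sum_{m\in J}g_m(q,A)+41+\log L.
\end{equation}

Let $w$ be a mean drawn from $\pi$ minus the mean of $q$. Let $\xi$ be a standard normal vector, and put
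\[
f(t)=-\EE\Bigl[\log\int e^{U_t}\,d\pi\Bigr],\qquad
U_t=\sqrt t\,\xi\cdot w-t\|w\|^2/2.
\]
Then $f(n)=\KL(q(x^n)\|p_\pi(x^n))$, so $g_n(q,\pi)=f(n+1)-f(n)$. Write $\langle\cdot\rangle$ for the average under the probability measure proportional to $e^{U_t}d\pi$. Gaussian integration by parts gives the known identity $f'(t)=\EE[\|\langle w\rangle\|^2]/2$ \cite{Verdu}. Differentiating the definition twice and dropping a nonnegative variance, we obtain
\[
f''(t)\le-\EE[\langle\partial_t^2U_t\rangle]
=\frac{\EE[\xi\cdot\langle w\rangle]}{4t^{3/2}}
\le\frac{\sqrt{2d\,f'(t)}}{4t^{3/2}}.
\]
Hence $\sqrt{f'(t)+\eta}+\sqrt{d/(8t)}$ is nonincreasing for every $\eta>0$, and so also for $\eta=0$. By the mean value theorem, for $1\le m<n$,
\begin{equation}\label{eq:mono}
\sqrt{g_n(q,\pi)}\le\sqrt{g_m(q,\pi)}+\sqrt{d/8}\,\bigl(m^{-1/2}-(n+1)^{-1/2}\bigr).
\end{equation}

Let $J$ be the interval just before the one that contains $n$. Then $|J|\ge(n+1)/(4L)$ and $\min J\ge(1-2/L)(n+1)$. By eq.(\ref{eq:short}), some $m\in J$ satisfies $(n+1)g_m(q,\pi)\le\Lambda_n+4L(41+\log L)$. Insert this in eq.(\ref{eq:mono}) and use $(1-2/L)^{-1/2}-1\le2/L$.
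\end{proof}

\noindent
{\bf Example.4.} Consider the matrix factorization problem of \cite{Watanabe} for $M\times M$ matrices, with the true mean in a compact set. Here $d=M^2$. Take $L$ of order $M^{2/3}$. Then, for $n\ge2L$,
\[
\sqrt{(n+1)\,g_n(q,\pi)}\le\sqrt{\Lambda_n}+O(M^{1/3}\sqrt{\log M}).
\]
The RLCTs of this model are at least of order $M$ \cite{Aoyagi}. Wherever $\Lambda_n$ is at least of this order, the fixed prior satisfies $(n+1)g_n(q,\pi)\le(1+o(1))\Lambda_n$ as $M\to\infty$, without averaging over $n$.

\section{Lower Bounds}\label{sec:lower}

Let $\XX=\{0,1\}$, and let $\WW$ be the set of all Bernoulli distributions $q_\theta$. Every pair of a model and a proper prior on $\XX$ is then a prior on $\WW$. Let $A_1$ always output $q_0$, and let $A_2$ output $q_{2^{-k}}$ during the $k$th octave. Each has zero error at the source that it outputs. Therefore
\[
\eta_k=\sum_{n\in I_k}g_n(q_0,\pi),\qquad
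\zeta_k=\sum_{n\in I_k}g_n(q_{2^{-k}},\pi)
\]
are the excess errors of $\pi$ over $A_1$ and $A_2$ at these sources.

\begin{theorem}\label{thm:lower}
For every dominating prior on the Bernoulli distributions, the following hold.
\begin{itemize}
\item[(1)] $\max\{\eta_k,\zeta_{k+1}\}\ge1/10$ for every $k$.
\item[(2)] If $\eps>0$ and $F_n(\pi)\le F_n(A_1)+\eps\log n+O(1)$ under $q_0$, then
\[
\limsup_{k\to\infty}\zeta_k\ge\frac15\log\frac1{4\eps}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $a_n$ be the predictive probability of $1$ after $n$ zeros. By the Cauchy--Schwarz inequality, $p_\pi(0^{n+1})^2\le p_\pi(0^n)p_\pi(0^{n+2})$, so $a_n$ is nonincreasing. Also $g_n(q_0,\pi)=-\log(1-a_n)\ge a_n$. Put $\theta=2^{-k-1}$. For $n\in I_{k+1}$ it follows that $a_n\le2\eta_k\theta$, and hence
\[
\KL(q_\theta\|q_{a_n})\ge\theta\log(\theta/a_n)-\theta\ge\theta\log\frac1{2e\eta_k}.
\]
Under $q_\theta$, the first $n$ observations are all zero with probability $(1-\theta)^n$, and
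\[
\sum_{n\in I_{k+1}}\theta(1-\theta)^n
=(1-\theta)^{1/\theta-1}\bigl(1-(1-\theta)^{1/\theta}\bigr)
\ge e^{-1}(1-e^{-1})>\frac15.
\]
Since $\zeta_{k+1}\ge0$, we conclude that
\[
\zeta_{k+1}\ge\frac15\log\frac1{2e\eta_k}.
\]
If $\eta_k\le1/10$, the right side exceeds $1/10$, which proves (1). Under $q_0$ we have $F_n(A_1)=0$ and $F_{n_K}(\pi)=\sum_{k<K}\eta_k$. The hypothesis of (2) thus implies $\liminf_k\eta_k\le\eps\log2$. Since $2e\log2<4$, (2) follows.
\end{proof}

Consequently, the remainder in Theorem \ref{thm:loss} (1) cannot be $o(2^{-k})$, and its dependence on $\eps$ is optimal up to a constant factor. The next two examples concern the other restrictions of that theorem.

\vskip3mm\noindent
{\bf Example.5.} (Averaging is needed.) Let $M=2^k\ge2$ and $\XX=\{0,1,\dots,M\}$. Let $\WW$ consist of the $M$ sources $q_i=(1-1/M)\delta_0+\delta_i/M$. Let $A$ output $q_i$ at the $i$th sample size of $I_k$. Any prior on $\WW$ gives mass at most $1/M$ to some $q_i$, and a sample of zeros leaves the prior unchanged. At the corresponding $n\le2M-2$,
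\[
g_n(q_i,A)=0,\qquad
g_n(q_i,\pi)\ge(1-1/M)^n\,\frac{\log M}M\ge\frac{\log M}{e^2M}.
\]
Hence, for priors on $\WW$, no universal bound $g_n(q,\pi)\le g_n(q,A)+C/n$ holds at every $n$.

\vskip3mm\noindent
{\bf Example.6.} (The i.i.d.\ assumption is needed.) Consider processes on $\{0,1,2\}$. For $k\ge1$, the process $P_k$ emits $1$ at position $2^k$ and $0$ elsewhere. The process $P_\infty$ emits only zeros. The process $P_0$ emits only zeros or only twos, with probability $1/2$ each. This set is compact for the convergence of finite-dimensional distributions.

Let the algorithm predict as $P_k$ during $I_k$, so that its error there under $P_k$ is zero. Let $w_k$ be the prior weights. Unless $w_0>0$, the Bayes error under $P_0$ on $I_0$ is infinite. Under $P_k$, the Bayes error summed over $I_k$ is at least $\log(w_0/(2w_k))$, and $w_k\le1/k$ for infinitely many $k$. Thus the excess is at least $\log k-O(1)$ infinitely often. The term $\log\log n$ is therefore unavoidable for general processes.

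\section{Discussion}\label{sec:discuss}

In this section, we discuss the meaning of the results and what remains open.

\subsection{Fixed and Revised Candidates}

For a compact set of i.i.d.\ sources, the advantage that revision can have over every fixed prior is bounded by a universal constant per octave in total log loss. On the scale $\lambda/n$, this is the cost of a bounded number of parameters, however large or singular the candidates are. The conflict between the free energy and the generalization loss is real but mild. Keeping the coefficient of $\log n$ within $\eps$ costs order $\log(1/\eps)$ per octave in the worst case.

These results do not make model checking unnecessary. The prior is built from the checks, and it need not pass a check invented later. It is supported on the whole set $\WW$ of possible sources, not on the parameter space of a wrong candidate. A person who replaces revision by one prior must therefore specify in advance the comparisons and checks that the revision would have used.

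\subsection{Open Problems}

The proof uses a fixed point and a weak limit, and it gives no practical method of computing the prior. We have not optimized the constant $41$. We do not know whether the rejection probability $O(\delta^s)$ can be replaced by $O(\delta)$, or whether compactness can be removed from Theorem \ref{thm:main}. The algorithm in Example.5 has an irregular learning curve. It remains to determine which models other than normal ones admit a bound at individual sample sizes with leading factor one when the learning curve is regular.

\section{Conclusion}\label{sec:conclusion}

We studied whether a prior has to be revised as the sample size grows. For i.i.d.\ sources in a compact set, and for valid and lower semicontinuous checks given in advance, one prior passes the check of each octave with a probability bound that is uniform in the source and the octave. In particular, one prior matches any given learning algorithm in octave-averaged generalization loss up to order $1/n$, and this order is optimal.

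\end{document}
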